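\documentclass[11pt,a4paper]{article}
\usepackage[top=20mm,left=25mm,right=25mm,bottom=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\Asc}{\mathrm{Ascend}}
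\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal and Near-Optimal Guarantees for Non-Monotone\\
$\gamma$-Weakly DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of nonnegative weakly DR-submodular functions over a down-closed
convex body. Jadav, Singh and Aggarwal gave a $\Phi_\gamma$-approximation for this problem, with
$\Phi_1=0.401$. For $\gamma<1$ their hypothesis forces the objective to be monotone, so their
theorem covers two separate cases, and the optimal ratio for each is now known. We prove guarantees
for objectives that are at once non-monotone and not DR-submodular.

First, we extend their theorem to sums of a $\gamma$-weakly DR-submodular function and a
non-monotone DR-submodular function, each given by an oracle, and we raise the ratio. Our ratio is
$1-e^{-\gamma}$ for $\gamma\le1/2$, which is optimal. It is $2\sqrt3-3>0.464$ for $\gamma\ge3/4$,
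which is within $0.007$ of optimal.

Second, we treat functions whose positive partial derivatives may grow by a factor $1/\gamma$ and
whose negative partial derivatives may shrink by a factor $\beta$. For $\beta=1$ we come within a
factor $8/9$ of a new upper bound $\gamma/(1+\gamma)$. For $\gamma\le\beta\le1$ we show that the
optimal ratio is $\Theta(\gamma\beta^{1/3})$, which is $\Theta(\gamma^{4/3})$ in the symmetric case.
All our algorithms are deterministic and projection-free.
\end{abstract}

\section{Introduction}

Diminishing returns is the property that makes submodular functions tractable to
maximize~\cite{NWF78}. Its continuous form, DR-submodularity, requires the gradient to be
nonincreasing in every coordinate. It appears in multilinear relaxations, budget allocation and
inference for determinantal point processes~\cite{Bian17}. Many objectives have the property only
approximately. The usual relaxation is $\gamma$-weak DR-submodularity~\cite{HSK17},
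\begin{equation}\label{eq:weak}
\nabla F(\bx)\ \ge\ \gamma\,\nabla F(\by)\qquad\text{for all }\bx\le\by,
\end{equation}
where $\gamma\in(0,1]$.

Jadav, Singh and Aggarwal~\cite{JSA26} study nonnegative functions satisfying~\eqref{eq:weak} over
a down-closed convex body, without assuming monotonicity. Their main theorem gives a ratio
$\Phi_\gamma$ that rises to the value $0.401$ of Buchbinder and Feldman~\cite{BF24} at $\gamma=1$.
However, setting $\bx=\by$ in~\eqref{eq:weak} gives $(1-\gamma)\nabla F(\bx)\ge\bzero$. So for
$\gamma<1$ every such function is monotone, and the ratio $1-e^{-\gamma}$ is both
achievable~\cite{PQA24,Zhang22} and optimal~\cite{HFWK19}. For $\gamma=1$ the optimal ratio is a
constant $\chi\in[0.46410,0.47044]$, recently characterized by Chen et al.~\cite{CGLSZ26}. A result
that goes beyond these must therefore weaken the hypothesis. In particular, none of them applies to
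an objective that is both non-monotone and not DR-submodular.

We weaken the hypothesis in two ways. The \emph{composite} model closes it under addition: $F=G+H$,
where $G$ is $\gamma$-weakly DR-submodular and $H$ is DR-submodular, possibly non-monotone. The
\emph{signed} model changes the inequality itself. As the point increases, a positive partial
derivative may grow by a factor $1/\gamma$, and a negative one may shrink in magnitude by a factor
$\beta$. Each model contains every instance of~\cite{JSA26}.

Our algorithms follow the linearization scheme of~\cite{PA24,AL26,AD26}. At a feasible state $\bx$
we compute a point $\bz\le\bx$ and an affine upper bound on $F$ whose value at $\bx$ is at most
$F(\bz)/\alpha$. Online gradient ascent then finds a state at which this bound is almost as small
at the optimum. The new ingredients are the following.
\begin{itemize}
\item A certificate for the weakly DR part in which each coordinate either follows the measured
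continuous greedy path or jumps to its final value at time zero. This freedom lets one point serve
both $G$ and $H$.
\item An adaptive two-chain sweep for the signed model. There, values at the upper chain can be
inflated by a factor $1/\gamma$. We therefore charge part of the loss to points that depend on the
optimum and are never queried.
\item A three-pass routine and a hard instance that meet at the exponent $1/3$ in $\beta$.
\end{itemize}

\subsection{Our Contribution}

Define
\begin{equation}\label{eq:Psi}
\Psi_\gamma:=\frac{\omega_\gamma}{1+\omega_\gamma},\qquad
\omega_\gamma:=\min\Bigl\{e^\gamma-1,\ \tfrac{\sqrt3}{2},\
\max\bigl\{\sqrt{\gamma-\gamma^2/4},\ \tfrac{2\gamma}{\sqrt3}\bigr\}\Bigr\}.
\end{equation}
The guarantees are stated formally in Theorem~\ref{thm:main} and the upper bounds in
Theorem~\ref{thm:hard}. Table~\ref{tab:values} gives numerical values.
\begin{itemize}
\item \emph{Composite model.} We obtain the ratio $\Psi_\gamma$. The class is larger than that
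of~\cite{JSA26}, and the ratio exceeds every value of $\Phi_\gamma$ tabulated there. For
$\gamma\le1/2$ it equals $1-e^{-\gamma}$ and is optimal, so the non-monotone summand costs nothing.
For $\gamma\ge3/4$ it equals $2\sqrt3-3$, which is within $0.007$ of optimal.
\item \emph{Signed model with $\beta=1$.} We obtain $4\gamma/(4+5\gamma)$ for $\gamma\ge1/4$ and
$8\gamma/(8+13\gamma)$ for all $\gamma$. We prove that $\gamma/(1+\gamma)$ cannot be exceeded. The
guarantee is always at least $8/9$ of this bound, and their quotient tends to $1$ as $\gamma\to0$.
The bound also shows that the values $\Phi_{0.1},\dots,\Phi_{0.5}$ are unattainable in this model.
\item \emph{Signed model with $\gamma\le\beta\le1$.} The optimal ratio is
$\Theta(\gamma\beta^{1/3})$. For $\beta=\gamma\ge0.76$ we also obtain the explicit ratio
$4\gamma/(5+4\gamma)$.
\end{itemize}
We claim no better ratio for objectives that are monotone or exactly DR-submodular. For those, the
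algorithms cited above are optimal.

\begin{table}[t]
\centering
\begin{tabular}{@{}cccccc@{}}
\toprule
& & \multicolumn{2}{c}{Composite model} & \multicolumn{2}{c}{Signed model, $\beta=1$}\\
\cmidrule(lr){3-4}\cmidrule(l){5-6}
$\gamma$ & $\Phi_\gamma$~\cite{JSA26} & $\Psi_\gamma$ & upper bound & guarantee & upper bound\\
\midrule
0.1 & 0.095 & 0.095 & 0.095 & 0.086 & 0.091\\
0.2 & 0.178 & 0.181 & 0.181 & 0.151 & 0.167\\
0.3 & 0.247 & 0.259 & 0.259 & 0.218 & 0.231\\
0.4 & 0.303 & 0.330 & 0.330 & 0.267 & 0.286\\
0.5 & 0.345 & 0.393 & 0.393 & 0.308 & 0.333\\
0.6 & 0.372 & 0.417 & 0.451 & 0.343 & 0.375\\
0.7 & 0.387 & 0.447 & 0.470 & 0.373 & 0.412\\
0.8 & 0.391 & 0.464 & 0.470 & 0.400 & 0.444\\
0.9 & 0.396 & 0.464 & 0.470 & 0.424 & 0.470\\
1.0 & 0.401 & 0.464 & 0.470 & 0.444 & 0.470\\
\bottomrule
\end{tabular}
\caption{Guarantees and upper bounds, to three decimals. The entries $0.470$ come from
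$\chi\le0.47044$. In the first row, $\Phi_{0.1}\approx0.0947$ and $\Psi_{0.1}\approx0.0952$.}
\label{tab:values}
\end{table}

\subsection{Related Work}

For non-monotone DR-submodular functions, measured continuous greedy gives
$1/e$~\cite{FNS11,Bian17}. The ratio $0.401$~\cite{BF24} was raised to $4/9$ by Aggarwal and
Lu~\cite{AL26}, to $2\sqrt3-3$ by Aggarwal and Du~\cite{AD26}, and to $\chi$ by Chen et
al.~\cite{CGLSZ26}. The upper bound fell from $0.478$~\cite{OV11} to $8/17$~\cite{FK26} and then to
$0.47044$~\cite{AL26}. The papers~\cite{AL26,AD26} are the closest to ours in technique. The
comparison of secant slopes along two double-greedy chains~\cite{BFNS15} is due to~\cite{AL26}, and
we use the main inequality of~\cite{AD26} as a black box for $\gamma>12/19$. In the composite model
one could maximize $G$ and $H$ separately and keep the better solution. This gives
$\bigl((1-e^{-\gamma})^{-1}+\chi^{-1}\bigr)^{-1}<0.27$.

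Treating the two signs differently was proposed for set functions by Santiago and
Yoshida~\cite{SY20}. They bound a \emph{sum} of marginals from below by $\min\{\gamma t,t/\gamma\}$
or by $\min\{\gamma t,t\}$, where $t$ is the joint marginal. Under a cardinality constraint they
obtain $\gamma e^{-1/\gamma}$ and $\gamma/e$, respectively. Our cases $\beta=\gamma$ and $\beta=1$
are the coordinatewise continuous analogues, and the results are not directly comparable. Our upper
bounds hide a random set of coordinates, as in the symmetry-gap method~\cite{Von13,OV11}.

\section{Preliminaries and Notation}\label{sec:prelim}

Vectors are written in boldface and ordered coordinatewise. We write $\bx\vee\by$ and
$\bx\odot\by$ for the coordinatewise maximum and product. For $S\subseteq[n]$, the vector $\bx_S$
agrees with $\bx$ on $S$ and is zero elsewhere. For a real $t$, let $[t]_+=\max\{t,0\}$ and
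$[t]_-=\max\{-t,0\}$. A function is \emph{antitone} if it is nonincreasing in every coordinate.

The feasible set $P\subseteq[0,1]^n$ is a convex body of diameter $D$. It is \emph{down-closed}:
$\bzero\le\by\le\bx\in P$ implies $\by\in P$. It is also \emph{solvable}: linear functions can be
maximized over it in polynomial time. All objectives are nonnegative and \emph{$L$-smooth} on
$[0,1]^n$, that is, their gradients are $L$-Lipschitz. Values and gradients can be queried
anywhere in the cube, and $\OPT=\max_PF$. A function is \emph{DR-submodular} if each of its partial
derivatives is antitone.

\begin{definition}
An objective is \emph{$\gamma$-composite} if it is given as $F=G+H$, with an oracle for each
summand, where $G$ and $H$ are nonnegative and $L$-smooth, $G$ is monotone and
satisfies~\eqref{eq:weak}, and $H$ is DR-submodular.
\end{definition}

An instance of~\cite{JSA26} is the case $H=0$ if $\gamma<1$, and the case $G=0$ if $\gamma=1$. The
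$\gamma$-composite functions form the convex cone generated by the classes of~\cite{JSA26} with
parameters in $[\gamma,1]$.

\begin{definition}
Let $\gamma,\beta\in(0,1]$. A function $F$ is \emph{$(\gamma,\beta)$-weakly DR-submodular} if for
all $\bx\le\by$ and all $i$,
\begin{equation}\label{eq:signed}
[\partial_iF(\bx)]_+\ \ge\ \gamma\,[\partial_iF(\by)]_+
\qquad\text{and}\qquad
[\partial_iF(\by)]_-\ \ge\ \beta\,[\partial_iF(\bx)]_- .
\end{equation}
\end{definition}

Already for $\beta=1$ this class contains all functions satisfying~\eqref{eq:weak} and all
DR-submodular functions. For $\beta=\gamma$ it also contains $\psi(H(\bx))$ and
$H(\psi_1(x_1),\dots,\psi_n(x_n))$, whenever $H$ is DR-submodular and the scalar maps have
derivatives in $[\gamma,1]$. The first inequality in~\eqref{eq:signed} implies the \emph{sign
rule}: if $\partial_iF(\bx)\le0$, then $\partial_iF(\by)\le0$ for all $\by\ge\bx$.

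In the next two lemmas $F$ is $(\gamma,\beta)$-weakly DR-submodular. For $\bp\le\bu$, the routine
$\Asc(\bp,\bu)$ starts at $\bp$ and visits the coordinates $i$ with $p_i<u_i$ in turn. It raises
coordinate $i$ until $\partial_iF\le0$ or the value $u_i$ is reached. The \emph{slope} $a_i\ge0$ is
the resulting gain in $F$ divided by $u_i-p_i$.

\begin{lemma}\label{lem:ascend}
Let $\by=\Asc(\bp,\bu)$. Then $\sum_ia_i(u_i-p_i)=F(\by)-F(\bp)$. Moreover
$\partial_iF(\bv)\le a_i/\gamma$ for every visited $i$ and every $\bv\ge\by$.
\end{lemma}

\begin{proof}
The gains telescope. If coordinate $i$ stops before $u_i$, then $\partial_iF(\bv)\le0$ by the sign
rule. Otherwise $a_i$ is the mean of $\partial_iF\ge0$ over a segment lying below $\bv$,
and~\eqref{eq:signed} applies.
\end{proof}

\begin{lemma}\label{lem:kill}
Let $\by\le\by'\le\frac12\bone$ and $\by\le s\bone$. Then for every $\bo\in[0,1]^n$,
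\[
F(\bo)\ \le\ F(\bo\vee\by)+\frac{2s}{\beta}\,F(\bo\vee\by').
\]
\end{lemma}

\begin{proof}
For each $i$ with $o_i<y_i$, let $r_i$ be the maximum of $[\partial_iF]_-$ on the segment from
$\bo$ to $\bo\vee\by$. Then $F(\bo)-F(\bo\vee\by)\le s\sum_ir_i$. Now start at $\bo\vee\by'$ and
raise to $1$ the coordinates with $r_i>0$. Each of them moves by at least $1/2$, and
$\partial_iF\le-\beta r_i$ along the way. The final value is nonnegative, so
$\frac\beta2\sum_ir_i\le F(\bo\vee\by')$.
\end{proof}

\section{Supporting Results}\label{sec:support}

An \emph{$\alpha$-certificate} for $F$ at a state $\bx\in(0,1)^n$ is a pair $(\bz,\bg)$ with
$\bzero\le\bz\le\bx$ and
\begin{equation}\label{eq:cert}
\alpha F(\bo)\ \le\ F(\bz)+\ip{\bg}{\bo-\bx}\qquad\text{for all }\bo\in[0,1]^n .
\end{equation}
This is the upper-linearizability inequality of Pedramfar and Aggarwal~\cite{PA24}, except that we
let $\bz$ depend on $F$. Certificates for $G$ and $H$ can be added if they use the same $\bz$. In
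this section we find such a common point.

We begin with $G$. The exponential path and time weights are standard~\cite{FNS11,Zhang22}. What we
add is the second alternative in~\eqref{eq:alt}.

\begin{lemma}\label{lem:G}
Let $G\ge0$ be monotone and satisfy~\eqref{eq:weak}. Let $0<\omega\le e^\gamma-1$ and
$\alpha=\omega/(1+\omega)$. Suppose that $\bz\le\bx$ and that each coordinate satisfies
\begin{equation}\label{eq:alt}
z_i\ge1-e^{-x_i}\qquad\text{or}\qquad\frac{z_i}{1-z_i}\ge\frac{\omega x_i}{\gamma}.
\end{equation}
Then $G$ has an $\alpha$-certificate $(\bz,\bg)$ at $\bx$.
\end{lemma}

\begin{proof}
Let $J$ be the set of coordinates satisfying the second alternative. Choose $\tau\in(0,1]$ with
$e^{\gamma\tau}=1+\omega$. For $t\in[0,\tau]$ put $y_i(t)=z_i$ for $i\in J$, and
$y_i(t)=1-e^{-tx_i}$ for $i\notin J$. Write $\phi(t)=G(\by(t))$. Starting from $\bzero$, raise the
coordinates of $J$ one at a time to $z_i$, and let $a_i$ be the secant slope of step $i$. Then
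$\sum_{i\in J}z_ia_i\le\phi(0)$. Define
\[
v_i(t)=\frac{1-z_i}{\gamma}\,a_i\quad(i\in J),\qquad
v_i(t)=\frac{1-y_i(t)}{\gamma}\,\partial_iG(\by(t))\quad(i\notin J).
\]
By monotonicity and~\eqref{eq:weak},
\[
G(\bo)\ \le\ G\bigl(\by(t)+(\bone-\by(t))\odot\bo\bigr)\ \le\ \phi(t)+\ip{\bv(t)}{\bo}.
\]
We have $x_i(1-z_i)/\gamma\le z_i/\omega$ on $J$, and $y_i'=x_i(1-y_i)$ off $J$. Hence
$\ip{\bv(t)}{\bx}\le\phi(0)/\omega+\phi'(t)/\gamma$, and
\[
G(\bo)\ \le\ \phi(t)+\frac{\phi'(t)}{\gamma}+\frac{\phi(0)}{\omega}+\ip{\bv(t)}{\bo-\bx}.
\]
Integrate against the weight $\gamma e^{\gamma(t-\tau)}$, whose mass on $[0,\tau]$ is $\alpha$.
With $\bg=\int_0^\tau\gamma e^{\gamma(t-\tau)}\bv(t)\,dt$ we get
\[
\alpha G(\bo)\ \le\ \phi(\tau)-e^{-\gamma\tau}\phi(0)+\frac\alpha\omega\phi(0)+\ip{\bg}{\bo-\bx}.
\]
The two terms in $\phi(0)$ cancel. Finally $\phi(\tau)\le G(\bz)$, because $\by(\tau)\le\bz$.
\end{proof}

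For $H$ we use two chains, with notation that returns in Section~\ref{sec:sweep}. Relabel the
coordinates so that $x_1\le\dots\le x_n$. Given a function $F$ and points $\bz,\bo$, put
\begin{gather*}
\bl^i=(z_1,\dots,z_i,0,\dots,0),\qquad \bu^i=(z_1,\dots,z_i,1,\dots,1),\\
\Delta_i=F(\bl^i)-F(\bl^{i-1}),\qquad \bar\Delta_i=F(\bu^{i-1})-F(\bu^i),\\
h_i(t)=\partial_iF(z_1,\dots,z_{i-1},t,o_{i+1},\dots,o_n).
\end{gather*}
Telescoping gives
\begin{equation}\label{eq:tele}
F(\bo)=F(\bz)+\sum_i\int_{z_i}^{o_i}h_i,\qquad
\sum_i\Delta_i\le F(\bz),\qquad
F(\bu^l)=F(\bz)+\sum_{i>l}\bar\Delta_i .
\end{equation}
The next lemma applies the secant argument of~\cite{AL26} to a map suited to~\eqref{eq:alt}.

\begin{lemma}\label{lem:H}
Let $H\ge0$ be DR-submodular, let $0<\alpha\le4/9$, and put $z_i=\min\{x_i,\,1-\alpha(2-x_i)\}$.
Then $H$ has an $\alpha$-certificate $(\bz,\bg)$ at $\bx$.
\end{lemma}

\begin{proof}
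Let $\mu_i=\min\{x_i/(1-x_i),\,1/\alpha-2\}$. Then $z_i=(x_i+\mu_i)/(2+\mu_i)$, the $\mu_i$ are
nondecreasing, and $\mu_i\ge x_i(1-x_i)$. Use the notation above for $H$, and let
$a_i=\Delta_i/z_i$ and $b_i=\bar\Delta_i/(1-z_i)$. By DR-submodularity, $h_i\le a_i$ on $[z_i,1]$,
$h_i\ge b_i$ on $[0,z_i]$, and $b_i\le a_i$. Therefore
\[
\int_{z_i}^{o_i}h_i\ \le\ \max\{a_i(o_i-z_i),\,b_i(o_i-z_i)\}\ \le\
o_i(1-z_i)a_i-(1-o_i)z_ib_i\ =:\ c_i(o_i),
\]
since a convex function lies below its chord. Substituting the formula for $z_i$ gives
\[
c_i(x_i)-\Delta_i+\mu_i\bar\Delta_i=-\frac{\mu_i-x_i(1-x_i)}{2+\mu_i}\,(a_i-b_i)\le0 .
\]
Summation by parts and $H\ge0$ give $-\sum_i\mu_i\bar\Delta_i\le\mu_nH(\bz)$. So
by~\eqref{eq:tele},
\[
H(\bo)\le(2+\mu_n)H(\bz)+\sum_i\bigl(c_i(o_i)-c_i(x_i)\bigr).
\]
Since $2+\mu_n\le1/\alpha$, we may take $g_i=\alpha\bigl((1-z_i)a_i+z_ib_i\bigr)$.
\end{proof}

For larger $\gamma$ we use the following result.

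\begin{theorem}[Aggarwal and Du {\cite[Theorem 4.2]{AD26}}]\label{thm:AD}
Let $b=\sqrt3/2$. Put $z_i=1-e^{-x_i}$ if $x_i\le1-b$, and $z_i=x_i/(b+x_i)$ otherwise. Every
nonnegative continuously differentiable DR-submodular $H$ has a $\frac{b}{1+b}$-certificate
$(\bz,\bg)$ at $\bx$. Here $\frac b{1+b}=2\sqrt3-3$.
\end{theorem}

The vector $\bg$ is explicit~\cite[Eq.~(26)]{AD26}. Its $i$th entry is an integral over
$t\in[0,1]$ of a combination of $O(n)$ partial derivatives and secant slopes of $H$ in direction
$i$. The coefficients are bounded and piecewise Lipschitz in $t$. Each coordinate of each
evaluation point is constant or equals $1-e^{-tx_j}$.

\begin{corollary}\label{cor:comp}
A $\gamma$-composite objective has a $\Psi_\gamma$-certificate at every state.
\end{corollary}

\begin{proof}
Write $\omega=\omega_\gamma$, $\alpha=\Psi_\gamma$ and $k=\omega/\gamma$. By Lemma~\ref{lem:G}, it
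is enough to find an $\alpha$-certificate for $H$ whose point satisfies~\eqref{eq:alt}. The two
terms of the maximum in~\eqref{eq:Psi} are equal at $\gamma=12/19$.

If $\gamma>12/19$, then $\omega\le b$ and $k\le1/b$. So $\alpha\le b/(1+b)$, and we use
Theorem~\ref{thm:AD}. Each coordinate has $z_i=1-e^{-x_i}$ or $z_i/(1-z_i)=x_i/b\ge kx_i$.

If $\gamma\le12/19$, then $\omega^2\le\gamma-\gamma^2/4<16/25$. So $\alpha\le4/9$, and we use
Lemma~\ref{lem:H}. If $z_i=x_i$, the first alternative holds. Otherwise $1-z_i=\alpha(2-x_i)$. Since
$k^2\le1/\gamma-1/4$,
\[
(2-x_i)(1+kx_i)\ \le\ \frac{(2k+1)^2}{4k}\ =\ 1+\frac{k^2+1/4}{k}\ \le\ 1+\frac1\omega\ =\ \frac1\alpha .
\]
Thus $1/(1-z_i)\ge1+kx_i$, which is the second alternative.
\end{proof}

\section{Main Algorithm and Results}

Sections~\ref{sec:sweep} and~\ref{sec:three} construct certificates for a nonnegative
$(\gamma,\beta)$-weakly DR-submodular $F$. Section~\ref{sec:driver} turns certificates into an
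algorithm, and Section~\ref{sec:result} proves the main theorem. Until then we treat
one-dimensional searches and integrals as exact.

\subsection{The Signed Sweep}\label{sec:sweep}

The sweep uses the following weights. The proof of the lemma is in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Suppose that either \textnormal{(i)} $T=1/(4\beta)$ and $T+T^2\le(1+\gamma)/4$, or
\textnormal{(ii)} $\beta=1$ and $T=5/8$. For $x\in(0,1)$ put
\[
q=\frac{x}{1-x},\qquad\sigma=\min\{T,\,q+\gamma x\},\qquad
\mu=\min\{T,\,q(q-\sigma+\gamma)\},\qquad\nu=\sigma-\mu .
\]
Then $\sigma$ and $\mu$ are nondecreasing in $x$, we have $0\le\mu\le\sigma\le T$, and
\begin{align}
\nu&\le q,\label{eq:W1}\\
\mu&\le x(q-\nu+\gamma),\label{eq:W2}\\
(1-x)\bigl(x(1+\nu)-\beta\nu\bigr)&\le\beta\mu.\label{eq:W3}
\end{align}
\end{lemma}

Write $\sigma_i,\mu_i,\nu_i$ for the weights at $x=x_i$. Define the target $\hat z_i$ by
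$\hat z_i/(1-\hat z_i)=x_i(1+\nu_i)$. By~\eqref{eq:W1}, $\hat z_i\le x_i$.

\begin{algorithm}[H]
\caption{Signed Sweep$(F,\bx)$}\label{alg:sweep}
\begin{algorithmic}[1]
\State Relabel the coordinates so that $x_1\le\dots\le x_n$.
\For{$i=1$ \textbf{to} $n$}
\State Let $A_i(t)=\partial_iF(z_1,\dots,z_{i-1},t,0,\dots,0)$ and
$B_i(t)=\partial_iF(z_1,\dots,z_{i-1},t,1,\dots,1)$.
\If{$B_i(x_i)>0$} $z_i\gets x_i$ \Comment{Case 1}
\ElsIf{$B_i(\hat z_i)>0$} $z_i\gets\min\{t:B_i(t)\le0\}$ \Comment{Case 2}
\Else{} $z_i\gets\min\bigl(\{\hat z_i\}\cup\{t:A_i(t)\le0\}\bigr)$ \Comment{Case 3}
\EndIf
\EndFor
\State \Return $\bz$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Let $T$ be as in Lemma~\ref{lem:weights}, and let $\alpha=(1+1/\gamma+T)^{-1}$. The output $\bz$ of
Algorithm~\ref{alg:sweep} and the vector $\bg$ defined in the proof form an $\alpha$-certificate.
\end{theorem}

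\begin{proof}
In all cases $z_i\le x_i$, and $A_i>0$ on $[0,z_i)$ by the sign rule. So $\Delta_i\ge0$. Put
$a_i=\Delta_i/z_i$ if $z_i\ge\hat z_i$, and $a_i=0$ otherwise. As in Lemma~\ref{lem:ascend},
\begin{equation}\label{eq:slope}
\partial_iF(\bv)\le a_i/\gamma\qquad\text{for all }\bv\ge\bl^i .
\end{equation}
Fix $\bo$. Let $r_i=\max_{0\le t\le z_i}[h_i(t)]_-$ if $o_i<z_i$, and $r_i=0$ otherwise. Put
\[
R_i=[o_i-z_i]_+\,a_i/\gamma-\beta(1-z_i)\,r_i .
\]

\emph{Step 1: nonnegativity at points that depend on $\bo$.} We claim that for $0\le k\le l\le n$,
\begin{equation}\label{eq:hidden}
0\ \le\ F(\bu^l)+\sum_{k<i\le l}R_i .
\end{equation}
Start at $\bu^l$ and raise each coordinate $i\in(k,l]$ to $\max\{z_i,o_i\}$. By~\eqref{eq:slope},
$F$ grows by at most $\sum_{k<i\le l}[o_i-z_i]_+a_i/\gamma$. The new point dominates
$(z_1,\dots,z_{i-1},t,o_{i+1},\dots,o_n)$ for all $i\in(k,l]$ and $t\le z_i$. Next raise each
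$i\in(k,l]$ with $r_i>0$ from $z_i$ to $1$. By~\eqref{eq:signed}, $\partial_iF\le-\beta r_i$ along
the way. The final value is nonnegative, which proves~\eqref{eq:hidden}.

For $s\in(0,T)$ apply~\eqref{eq:hidden} with $k=|\{i:\sigma_i<s\}|$ and $l=|\{i:\mu_i<s\}|$. The
weights are nondecreasing in $i$. So $k<i\le l$ exactly when $\mu_i<s\le\sigma_i$, and $i>l$ exactly
when $s\le\mu_i$. Integrating over $s$ and using~\eqref{eq:tele} gives
$0\le TF(\bz)+\sum_i(\mu_i\bar\Delta_i+\nu_iR_i)$. Adding the first identity in~\eqref{eq:tele},
\begin{equation}\label{eq:master}
F(\bo)\ \le\ (1+T)F(\bz)+\sum_i\bigl(\mu_i\bar\Delta_i+E_i\bigr),\qquad
E_i:=\int_{z_i}^{o_i}h_i+\nu_iR_i .
\end{equation}

\emph{Step 2: one coordinate.} Drop the index $i$, and put $C^1=(1+\nu)(1-z)a/\gamma$. We find a
number $C^0$, independent of $\bo$, such that
\begin{equation}\label{eq:local}
E\le oC^1+(1-o)C^0\qquad\text{and}\qquad
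\mu\bar\Delta+xC^1+(1-x)C^0\le\Delta/\gamma .
\end{equation}
In every case, \eqref{eq:slope} gives $E\le(1+\nu)(o-z)a/\gamma\le oC^1$ for $o\ge z$.

\textbf{Case 1.} Here $z=x$ and $h>0$ on $[0,x]$, so $r=0$. Let $b=[\bar\Delta]_+/(1-x)$. Some
$t\ge x$ has $B(t)\ge b$. Hence $b\le a/\gamma$ by~\eqref{eq:slope}, and $h\ge\gamma b$ on $[0,x]$
by~\eqref{eq:signed}. So $E\le\gamma b(o-x)$ for $o<x$, while $E\le(1+\nu)(o-x)a/\gamma$ for
$o\ge x$. This bound is convex in $o$, and its chord gives the first part of~\eqref{eq:local} with
$C^0=-\gamma bx$. The left side of the second part is at most
\[
(1-x)\bigl((\mu-\gamma x)\,b+x(1+\nu)\,a/\gamma\bigr),
\]
which is affine in $b\in[0,a/\gamma]$. It is at most $xa/\gamma=\Delta/\gamma$ at $b=0$
by~\eqref{eq:W1}, and at $b=a/\gamma$ by~\eqref{eq:W2}.

\textbf{Case 2.} Here $z>\hat z$. By the sign rule, $h\ge0$ on $[0,z]$ and $B\le0$ on $[z,1]$. So
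$E\le0$ for $o<z$, and $\bar\Delta\le0$. Take $C^0=0$. Since $z/(1-z)\ge x(1+\nu)$, we have
$xC^1\le za/\gamma=\Delta/\gamma$.

\textbf{Case 3.} Here $z\le\hat z$, and $B\le0$ on $[z,1]$ by the sign rule. Let
$b=[\bar\Delta]_-/(1-z)$, so that $\bar\Delta=-(1-z)b$. By~\eqref{eq:signed}, $\beta r\le b$. Put
$w=z-\beta\nu(1-z)\le1$ and $C^0=[w]_+\,b/\beta\ge0$. For $o<z$,
\[
E\le r(w-o)\le\frac b\beta\,[w-o]_+\le(1-o)C^0 .
\]
Since $z/(1-z)\le x(1+\nu)$, inequality~\eqref{eq:W3} gives
$(1-x)C^0\le\mu(1-z)b=-\mu\bar\Delta$. Finally, $xC^1=\Delta/\gamma$ if $z=\hat z$, and $C^1=0$
otherwise. This proves~\eqref{eq:local}.

\emph{Step 3: summation.} By~\eqref{eq:local},
$\mu_i\bar\Delta_i+E_i\le\Delta_i/\gamma+(C^1_i-C^0_i)(o_i-x_i)$. Insert this into~\eqref{eq:master}
and use $\sum_i\Delta_i\le F(\bz)$. We obtain~\eqref{eq:cert} with $g_i=\alpha(C^1_i-C^0_i)$.
\end{proof}

\subsection{The Three-Pass Routine}\label{sec:three}

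For small $\beta$ we use short steps, so that Lemma~\ref{lem:kill} loses little. Let
$\theta=\beta^{1/3}/4$, $I=\{i:x_i<\theta\}$ and $J=[n]\setminus I$. Compute
\[
\by=\Asc(\bzero,\theta\bx_I),\qquad \by'=\Asc(\by,\bx/2),\qquad \bw=\Asc(\by,\by+\theta\bone_J).
\]
Let $a_i$ and $a_i'$ be the slopes of the first two passes, with $a_i=0$ on $J$. Let
\[
S=\{i\in J: w_i=\theta\text{ and }\partial_iF(\bw)>0\}.
\]
The routine returns the best point $\bz$ among $\by'$, $\bw$ and $\by+\theta\bone_S$. All three lie
below $\bx$, and $F(\by)\le F(\by')\le F(\bz)$.

\begin{theorem}\label{thm:three}
Let $\gamma\le\beta$, $\alpha=\gamma\beta^{1/3}/11$ and
$g_i=\frac\alpha\gamma\bigl(a_i+\frac{2\theta^2}{\beta}a'_i\bigr)$. Then $(\bz,\bg)$ is an
$\alpha$-certificate.
\end{theorem}

\begin{proof}
\emph{Coordinates in $I$.} Since $\by\le\theta^2\bone$, Lemmas~\ref{lem:kill} and~\ref{lem:ascend}
give
\begin{align*}
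F(\bo)&\le F(\bo\vee\by)+\frac{2\theta^2}\beta F(\bo\vee\by')\\
&\le F(\by+\bo_J)+\frac1\gamma\sum_io_ia_i
+\frac{2\theta^2}\beta\Bigl(F(\by')+\frac1\gamma\sum_io_ia_i'\Bigr).
\end{align*}
Lemma~\ref{lem:ascend} also gives $\sum_ix_ia_i\le F(\bz)/\theta$. Since $x_i/2-y_i\ge x_i/4$, it
gives $\sum_ix_ia'_i\le4F(\bz)$ as well. Hence
\begin{equation}\label{eq:small}
F(\bo)\le F(\by+\bo_J)+\Bigl(\frac1{\gamma\theta}+\frac{10\theta^2}{\gamma\beta}\Bigr)F(\bz)
+\frac1\alpha\ip{\bg}{\bo-\bx}.
\end{equation}

\emph{Coordinates in $S$.} Put $\bo'=\by+\bo_{J\setminus S}$. For $i\in S$, the sign rule gives
$\partial_iF>0$ at all points below $\bw$. For $t\in[0,1]$, the point $\by+t\theta\bo_S$ lies below
both $\bw$ and $\bo'+t\bo_S$. So by~\eqref{eq:signed},
\[
\frac{d}{dt}F(\bo'+t\bo_S)\ \le\ \frac1{\gamma\theta}\,\frac d{dt}F(\by+t\theta\bo_S).
\]
Integrating, and using the positivity of these derivatives once more,
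\[
F(\by+\bo_J)-F(\bo')\le\frac{F(\by+\theta\bo_S)}{\gamma\theta}
\le\frac{F(\by+\theta\bone_S)}{\gamma\theta}\le\frac{F(\bz)}{\gamma\theta}.
\]

\emph{Coordinates in $J\setminus S$.} The point $\bo'\vee\bw$ exceeds $\bw$ only on $J\setminus S$,
where $\partial_iF(\bw)\le0$. So $F(\bo'\vee\bw)\le F(\bw)$. Since $\bw\le\theta\bone$,
Lemma~\ref{lem:kill} with both of its vectors equal to $\bw$ gives
$F(\bo')\le(1+2\theta/\beta)F(\bz)$.

Substituting into~\eqref{eq:small}, the total coefficient of $F(\bz)$ is
\[
\frac2{\gamma\theta}+\frac{10\theta^2}{\gamma\beta}+1+\frac{2\theta}\beta
\ \le\ \frac{8+\frac58+1+\frac12}{\gamma\beta^{1/3}}\ \le\ \frac1\alpha ,
\]
where we used $\gamma\le\beta^{1/3}$.
\end{proof}

\subsection{Main Algorithm}\label{sec:driver}

Algorithm~\ref{alg:main} runs online gradient ascent~\cite{Zin03} on the vectors $\bg$. This
reduction is from~\cite{PA24}, and the normalization by coordinate widths follows~\cite{AD26}.

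\begin{algorithm}[H]
\caption{Main Algorithm$(F,P,\eta)$}\label{alg:main}
\begin{algorithmic}[1]
\State $d_i\gets\max_{\bx\in P}x_i$ for each $i$; \ $P'\gets\{\bv:\bd\odot\bv\in P\}$; \
$\bv^1\gets\bzero$.
\For{$t=1$ \textbf{to} $N=\lceil n/\eta^2\rceil$}
\State $\bx^t\gets\bd\odot\bigl((1-\eta)\bv^t+\frac\eta{2n}\bone\bigr)$.
\State Compute a certificate $(\bz^t,\bg^t)$ at $\bx^t$.
\State $\hat\bg^t\gets(\bd\odot\bg^t)/\|\bd\odot\bg^t\|_2$, or $\bzero$ if $\bg^t=\bzero$.
\State\label{line:fw} Find $\bv^{t+1}\in P'$ with
$\ip{\bv^t+\eta\hat\bg^t-\bv^{t+1}}{\bv-\bv^{t+1}}\le\eta^2$ for all $\bv\in P'$.
\EndFor
\State \Return the best of $\bz^1,\dots,\bz^N$.
\end{algorithmic}
\end{algorithm}

The body $P'\subseteq[0,1]^n$ contains $\bzero$ and every standard basis vector $\be_i$. Hence
$\bx^t\in P\cap(0,1)^n$ and $\bz^t\in P$. Line~\ref{line:fw} asks for a point with Frank--Wolfe gap
at most $\eta^2$ for the function $\frac12\|\bv-\bv^t-\eta\hat\bg^t\|_2^2$. Such a point is found
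with $O(n/\eta^2)$ linear optimizations~\cite[Theorem~2]{Jaggi13}.

\begin{lemma}\label{lem:driver}
For every $\bo\in P$, some round $t$ satisfies
$\ip{\bg^t}{\bo-\bx^t}\le3\eta n\max_id_i|g_i^t|$.
\end{lemma}

\begin{proof}
Write $\bo=\bd\odot\bv$. By line~\ref{line:fw},
\[
\|\bv^{t+1}-\bv\|_2^2\le\|\bv^t+\eta\hat\bg^t-\bv\|_2^2+2\eta^2
\le\|\bv^t-\bv\|_2^2-2\eta\ip{\hat\bg^t}{\bv-\bv^t}+3\eta^2 .
\]
Summing over $t$ shows that $\ip{\hat\bg^t}{\bv-\bv^t}\le\frac n{2\eta N}+\frac{3\eta}2\le2\eta$ in
some round. Replacing $\bv^t$ by $(1-\eta)\bv^t+\frac\eta{2n}\bone$ adds at most $\eta\sqrt n$. Now
multiply by $\|\bd\odot\bg^t\|_2\le\sqrt n\max_id_i|g^t_i|$.
\end{proof}

\subsection{The Main Result}\label{sec:result}

\begin{theorem}\label{thm:main}
Fix $\gamma,\beta\in(0,1]$. Let $P\subseteq[0,1]^n$ be a solvable down-closed convex body of
diameter $D$, and let $\delta\in(0,1)$. In each case below, a deterministic algorithm running in
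time $\Poly(n,\delta^{-1})$ returns $\bz\in P$ with
\[
F(\bz)\ \ge\ (\alpha-\delta)\max_{\by\in P}F(\by)-\delta LD^2 .
\]
In \textnormal{(b)--(d)}, $F$ is nonnegative, $L$-smooth and $(\gamma,\beta)$-weakly DR-submodular.
\begin{enumerate}
\item[\textnormal{(a)}] $F$ is $\gamma$-composite, and $\alpha=\Psi_\gamma$.
\item[\textnormal{(b)}] $\frac1\beta+\frac1{4\beta^2}\le1+\gamma$, and
$\alpha=\bigl(1+\frac1\gamma+\frac1{4\beta}\bigr)^{-1}$.
\item[\textnormal{(c)}] $\beta=1$, and $\alpha=\bigl(\frac{13}8+\frac1\gamma\bigr)^{-1}$.
\item[\textnormal{(d)}] $\gamma\le\beta$, and $\alpha=\gamma\beta^{1/3}/11$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d^*=\max_id_i\le D$. Restrict the objective to $[0,d^*]^n$ and rescale this cube to
$[0,1]^n$. Both classes are preserved, and the smoothness constant becomes at most $LD^2$. So it
suffices to achieve an additive error of $\delta(\OPT+L)$.

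Run Algorithm~\ref{alg:main} with the certificates of Corollary~\ref{cor:comp} in case (a), of
Theorem~\ref{thm:sweep} in cases (b) and (c), and of Theorem~\ref{thm:three} in case (d). Let $M_i$
be the maximum of $|\partial_iF|$ on the cube; in case (a), take the larger of the maxima for $G$
and $H$. Each of these functions has values in $[0,\OPT]$ at $\bzero$ and at $d_i\be_i$. The mean
value theorem and smoothness therefore give
\[
d_iM_i\le\OPT+L\sqrt n .
\]
In each certificate, $g_i$ combines partial derivatives and secant slopes in direction $i$, so
$|g_i|\le\Poly(n)M_i$. Apply Lemma~\ref{lem:driver} and~\eqref{eq:cert} to an optimal $\bo$. Some
round has
\[
F(\bz^t)\ge\alpha\,\OPT-\eta\,\Poly(n)(\OPT+L).
\]

It remains to implement the integrals and searches. In case (a), the integrand defining $g_i$ is
piecewise Lipschitz with constant $\Poly(n)(M_i+L)$. A Riemann sum with $O(1/\eta)$ nodes
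approximates $g_i$ within $\eta\,\Poly(n)(M_i+L)$. Since $|o_i-x_i|\le d_i$, this
changes~\eqref{eq:cert} by at most $\eta\,\Poly(n)(\OPT+L)$.

In the other cases we search for the first point at which a partial derivative is nonpositive. By
the sign rule, the points where it is positive form an initial interval. If this interval is empty,
the search is exact. Otherwise bisection finds a point of the searched range that lies in this
interval and within $\eta$ of its end. The derivative there is in $(0,L\eta]$. Every positivity
statement in the proofs remains true. Every derivative that was nonpositive because it was taken
above the stopping point is now at most $L\eta/\gamma$. This adds $O(nL\eta)$ to~\eqref{eq:cert}.

Taking $\eta=\delta/\Poly(n)$ completes the proof.
\end{proof}

For $\gamma\le1/2$ we have $(e^\gamma-1)^2/\gamma\le2(\sqrt e-1)^2<7/8\le1-\gamma/4$, so
$\Psi_\gamma=1-e^{-\gamma}$. For $\gamma\ge3/4$ we have $\omega_\gamma=\sqrt3/2$, so
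$\Psi_\gamma=2\sqrt3-3$. The condition in (b) holds for $\beta=1$ and $\gamma\ge1/4$, and for
$\beta=\gamma\ge0.76$.

Both models contain all nonnegative smooth DR-submodular functions, so no ratio above $\chi$ is
possible in either~\cite[Theorem~2]{CGLSZ26}. The following bounds are proved in
Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$. No randomized algorithm making $e^{o(n)}$ value and gradient queries
guarantees, in expectation, a fixed ratio larger than
\begin{enumerate}
\item[\textnormal{(a)}] $1-e^{-\gamma}$ for $\gamma$-composite objectives, even when $H=0$;
\item[\textnormal{(b)}] $\gamma/(1+\gamma)$ for $(\gamma,1)$-weakly DR-submodular objectives;
\item[\textnormal{(c)}] $C\gamma\beta^{1/3}$ for $(\gamma,\beta)$-weakly DR-submodular objectives
with $\gamma\le\beta\le1$, where $C$ is an absolute constant.
\end{enumerate}
In the hard instances, $P$ is the cube cut by one linear inequality, and $LD^2/\OPT$ is bounded
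independently of $n$.
\end{theorem}

By the last statement, the bounds also apply to guarantees of the form given in
Theorem~\ref{thm:main}. Part (a) is the continuous version of~\cite[Theorem~12]{HFWK19}. We include
its short proof because our oracle is stronger.

\section{Conclusion}

We extended the guarantee of~\cite{JSA26} to two classes whose members can be non-monotone when
$\gamma<1$. For composite objectives we found the optimal ratio for $\gamma\le1/2$, and came within
$0.007$ of it for $\gamma\ge3/4$. In the signed model we determined the optimal ratio up to a factor
$9/8$ for $\beta=1$, and up to an absolute constant for $\gamma\le\beta\le1$. The exact ratio remains
open in the signed model, and for composite objectives in most of the range $1/2<\gamma<1$.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Since $q(1-x)=x$, we have
\[
\mu=\min\bigl\{T,\ \max\{\gamma x,\ q(q-T+\gamma)\}\bigr\}.
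\]
This is nondecreasing in $x$, because $q(q-T+\gamma)$ increases wherever it is positive. Clearly
$\sigma$ is nondecreasing too. If $\sigma<T$, then $\mu=\gamma x$ and $\nu=q$. If $\sigma=T$, then
either $\mu=T$ and $\nu=0$, or $\gamma x\le\mu<T$ and $0<\nu\le q$. This proves $0\le\mu\le\sigma$
and~\eqref{eq:W1}. After substituting $\nu=\sigma-\mu$, inequality~\eqref{eq:W2} becomes
$\mu\le q(q-\sigma+\gamma)$, which holds by definition.

We turn to~\eqref{eq:W3}. If $\sigma<T$, it reads $x(1-\beta)\le\beta\gamma x$. This holds because
$\beta(1+\gamma)\ge1$ under both (i) and (ii).

Now let $\sigma=T$. Multiply~\eqref{eq:W3} by $(1+q)^2$ and substitute $\mu=T-\nu$. It becomes
$\nu q\bigl(1+\beta(1+q)\bigr)\le\beta T(1+q)^2-q$. So it suffices to show
\begin{equation}\label{eq:W3b}
\nu\,q(2+q)\ \le\ \beta T(1+q)^2-q .
\end{equation}
Since $\beta T\ge1/4$, the right side is at least $(1-q)^2/4$. This settles the case $\nu=0$, so
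assume $\mu=q(q-T+\gamma)$.

Under (i), $\gamma\ge4T+4T^2-1\ge T$. Also $T\le q+\gamma x\le(1+\gamma)q$. Hence
\[
\nu=T-(\gamma-T)q-q^2\le\frac{T+T^2}{1+\gamma}-q^2\le\frac14-q^2 .
\]
Now~\eqref{eq:W3b} follows from the identity
\[
\tfrac14(1-q)^2-\bigl(\tfrac14-q^2\bigr)q(2+q)=\bigl(q^2+q-\tfrac12\bigr)^2 .
\]

Under (ii), \eqref{eq:W3b} is equivalent to $q-T\le\mu q(2+q)$, which is trivial for $q\le T$. For
$q>T=5/8$ we have $\mu\ge q(q-T)$ and $q^2(2+q)\ge525/512>1$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Each part gives a fixed polytope $P$, a fixed function $F^*$, and a random objective $F$ bounded
independently of $n$. They have the following \emph{hiding property}: for each fixed $\bx$, the
functions $F$ and $F^*$ agree near $\bx$ with probability $1-e^{-\Omega(n)}$.

Fix the random bits of an algorithm and run it on $F^*$, within its query budget. By a union bound
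over its queries and its output, with probability $1-o(1)$ the run on $F$ is the same and the output
has the same value. So the expected value obtained on $F$ is at most $\max_PF^*+o(1)$.

We verify the hiding property by Hoeffding's inequality for sampling without
replacement~\cite{Hoe63}. Each objective is a fixed function, with Lipschitz gradient, of at most
four normalized sums of coordinates. Thus $L=O(1/n)$, while $D^2\le n$.

\subsection{Part (a)}

Let $\varepsilon>0$ be small enough that $\gamma<e^{-\gamma\varepsilon}$. Let $O$ be a uniformly
random set of $k=pn$ coordinates. Put
\[
s=\frac1k\sum_ix_i,\qquad u=\frac1k\sum_{i\in O}x_i,\qquad r=s-u,\qquad P=\{\bx:s\le1\}.
\]
Choose $\psi$ with Lipschitz derivative such that $\psi(u)=e^{-\gamma u}$ on $[0,\varepsilon]$,
$-\psi'\in[\gamma e^{-\gamma\varepsilon},e^{-\gamma\varepsilon}]$ on $[0,1]$, and
$-\psi'=e^{-\gamma\varepsilon}$ on $[2\varepsilon,1]$. Then $0\le\psi(1)\le3\varepsilon$. Let
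$\vartheta$ be smooth, concave and nondecreasing, equal to the identity on $[0,1-3\varepsilon]$ and
constant on $[1-\varepsilon,1]$. Define
\[
F=\vartheta\bigl(1-e^{-\gamma r}\psi(u)\bigr),\qquad F^*=\vartheta\bigl(1-e^{-\gamma s}\bigr).
\]
For $i\notin O$, $\partial_iF$ is nonnegative and antitone. For $i\in O$, it is $-\psi'(u)$ times a
nonnegative antitone function. So $F$ satisfies~\eqref{eq:weak}.

The two functions agree where $u<\varepsilon$, and where $s>s_0:=1+\ln(1/\varepsilon)/\gamma$. Take
$p\le\varepsilon/(2s_0)$. If $s\le s_0$, then $\mathbb Eu=ps\le\varepsilon/2$, so the hiding property
holds. Finally $\max_PF^*\le1-e^{-\gamma}$ and $F(\bone_O)\ge1-3\varepsilon$.

\subsection{Part (b)}

Fix $\Lambda\in(1,1/\gamma)$. We choose small constants $\eta$, $\varepsilon$ and $p$, in this
order. Split the coordinates into blocks $N_1,N_2$ of size $m$. Choose $O\subseteq N_1$ of size $pm$
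and $K\subseteq N_2$ of size $\eta m$ uniformly at random. Define $s,u,r$ on the block $N_1$ as in
part (a), with $k=pm$, and let $P=\{\bx:s\le1\}$. Let $w$ and $v$ be the means of $1-x_i$ over $N_2$
and over $K$, respectively.

\paragraph{The objective.} Put $c=\eta^2$ and $\sigma(t)=(1-e^{-ct})/c$. Choose smooth functions as
follows.
\begin{itemize}
\item $h=\sigma$ on $[0,\varepsilon]$, $h'\in[1-\eta,\Lambda]$ on $[0,1]$, and $h'=\Lambda$ on
$[2\varepsilon,1]$.
\item $h_1=\sigma$ on $[0,\varepsilon]$, $0\le h_1'\le h'$, and $h_1$ is constant on
$[2\varepsilon,1]$. Thus $h_1\le2\Lambda\varepsilon$.
\item $\xi(t)=t$ for $|t|\le\eta^2$, $0\le\xi'\le1$, and $|\xi|\le2\eta^2$. This function depends
only on $\eta$.
\item $E(0)=1$, $E(r)=0$ for $r\ge r_0$, and both $E(r)-e^{-cr}$ and its derivative are at most
$\varepsilon$ in absolute value. This is possible for a large enough $r_0=r_0(\eta,\varepsilon)$.
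\end{itemize}
Define
\begin{gather*}
R=\eta\bigl(1+(1+w)s+w(1-w)\bigr),\qquad Z=h(u)v-\sigma(u)w-h_1(u)\,\xi(v-w),\\
F^*=1-w+\sigma(s)w+R,\qquad F=F^*+E(r)Z .
\end{gather*}
Since $\sigma(s)=\sigma(r)+e^{-cr}\sigma(u)$, we can write $F=f+R+(E(r)-e^{-cr})Z$, where
\[
f=1-w+\sigma(r)w+e^{-cr}\bigl(h(u)v-h_1(u)\,\xi(v-w)\bigr).
\]
We regard $r,u,w,v$ as the variables. Constants in $O(\varepsilon)$ may depend on $\eta$ and
$\gamma$, while those in $O(\eta)$ and $O(\eta^2)$ depend only on $\gamma$. The term $(E-e^{-cr})Z$
is $O(\varepsilon)$, and so is each of its derivatives used below, since none involves $h''$ or
$h_1''$. We take $\varepsilon$ so small that all $O(\varepsilon)$ terms are below $\eta^2$. In
particular $F\ge\eta-O(\varepsilon)\ge0$.

\paragraph{Coordinates in $N_1$.} For $i\notin O$ and for $i\in O$, respectively, $k\,\partial_iF$
equals
\[
e^{-cr}w+\eta(1+w)+O(\eta^2)\qquad\text{and}\qquad e^{-cr}h'(u)v+\eta(1+w)+O(\eta^2).
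\]
The functions $e^{-cr}w+\eta(1+w)$ and $e^{-cr}v+\eta(1+w)$ are antitone in $\bx$ and at least
$\eta$. So each derivative lies between $1-O(\eta)$ and $\Lambda+O(\eta)$ times a positive antitone
function. As $\Lambda<1/\gamma$, condition~\eqref{eq:signed} holds for small $\eta$.

\paragraph{Coordinates in $N_2$.} For $j\in N_2$ we have $m\,\partial_jF=-\mathcal D_jF$, where
$\mathcal D_j=\partial_w+\kappa_j\partial_v$, with $\kappa_j=1/\eta$ on $K$ and $\kappa_j=0$
elsewhere. We compute
\[
\mathcal D_jf=\sigma(r)-1+e^{-cr}\bigl[\kappa_j(h-h_1\xi')+h_1\xi'\bigr],\qquad
\mathcal D_jR=\eta(r+u+1-2w).
\]
The bracket is nondecreasing in $u$ and is at most $\Lambda/\eta\le1/c$. Hence $\mathcal D_jf$ is
nondecreasing in both $u$ and $r$. Also $\mathcal D_l\mathcal D_jf=O(\varepsilon)$ for $l\in N_2$,
because it contains the factor $h_1$. Therefore
\[
\partial_r\mathcal D_jF\ge\eta-O(\varepsilon),\qquad
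\partial_u\mathcal D_jF\ge\eta-O(\varepsilon),\qquad
\mathcal D_l\mathcal D_jF\le-2\eta+O(\varepsilon).
\]
So $\partial_jF$ is antitone in $\bx$, and $F$ is $(\gamma,1)$-weakly DR-submodular.

\paragraph{The gap.} We have $Z=0$ if $u<\varepsilon$ and $|v-w|<\eta^2$, and $E(r)=0$ if
$s>r_0+1$. Since $\mathbb Ev=w$ and $\mathbb Eu=ps$, the hiding property holds once
$p(r_0+1)\le\varepsilon/2$. On $P$ we have $\sigma(s)\le1$, so $F^*\le1+4\eta$. The indicator vector
of $O\cup(N_2\setminus K)$ is feasible and has $(r,u,w,v)=(0,1,\eta,1)$. Its value is at least
$1+\Lambda-O(\eta)$. Letting $\eta\to0$ and then $\Lambda\to1/\gamma$ gives the bound
$\gamma/(1+\gamma)$.

\subsection{Part (c)}

Let $1/p\ge40$ be an integer, and let $M\ge1/p$. All implied constants in this part are absolute. We
build a $(c/M,\,cp^3)$-weakly DR-submodular instance with gap at most $36p/M$, where $c>0$ is an
absolute constant.

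This is enough. If $\beta$ is below a small absolute constant, choose $p$ with
$\beta\le cp^3\le8\beta$, and let $M=c/\gamma\ge p^{-3}$. The gap is then $O(\gamma\beta^{1/3})$. For
larger $\beta$, the instances of part (a) give the bound
$1-e^{-\gamma}\le\gamma=O(\gamma\beta^{1/3})$.

\paragraph{The objective.} Let $O$ be a uniformly random set of $pn$ coordinates, and put
\[
a=\frac1{pn}\sum_{i\in O}x_i,\qquad b=\frac1n\sum_{i\notin O}x_i,\qquad t=pa+b,\qquad
P=\{\bx:t\le p\}.
\]
Note that $t$ is the mean of all coordinates. We use large absolute constants $K_1$ and $K_2$,
chosen in this order. We also use the following functions, where $\varrho,\varphi,\theta,\zeta,V,U,W$
have Lipschitz derivatives.
\begin{itemize}
\item $\varrho$ is concave and nondecreasing, with $\varrho(a)=a$ on $[0,4p]$, and it is constant on
$[5p,1]$. Put $\tau=p\varrho(a)+b$.
\item $\varphi(a)=1-\kappa(a-\varrho(a))$, where $\kappa\in[2,3]$ is chosen so that
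$\varphi(1/2)=0$. Thus $\varphi\in[1/2,1]$ on $[0,5p]$, and $\varphi(a)=\kappa(1/2-a)$ on $[5p,1]$.
\item $\theta$ is convex and nondecreasing, vanishes on $[0,0.45]$, and equals $1+M(a-1/2)$ on
$[1/2,1]$. Thus $\theta,\theta'\le M$.
\item $\zeta\ge0$ is a fixed function with $\zeta(b)=b$ on $[0,1/3]$ and $\zeta=0$ on $[0.4,1]$.
\item $V(t)=t-K_1M[t-1/4]_+^2$.
\item $U(\tau)=\int_\tau^\infty u$. Here $u$ vanishes beyond $3p$, and it interpolates linearly the
values $p^{-2},\,p^{-2},\,p^{-1},\,p^{-1},\,K_2M/p,\,0$ at the points
$0,\,6p^2,\,7p^2,\,p,\,2p,\,3p$.
\item $W(a,b)=\frac Mp\,[a-1/2]_+^2\,[1-b/p^2]_+^2$.
\end{itemize}
Define $F=f(a,b)$ and $F^*$ by
\[
f=U(0)+V(t)-\varphi(a)U(\tau)-\theta(a)\zeta(b)+W(a,b),\qquad F^*=U(0)+V(t)-U(t).
\]
We record some consequences of the definitions.
\begin{itemize}
\item $K_2M/2\le U=O(M)$ on $[0,2p]$, and $u\le K_2M/p$.
\item $u(\tau')\le K_2M\,u(\tau)$ whenever $\tau\le\tau'$.
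\item If $\tau<3p$, then $t<4p$, so $V(t)=t$ and $V'(t)=1$.
\item $0\le W_a\le M/p$ and $0\le-W_b\le Mp^{-3}[a-1/2]_+$. Both vanish unless $b<p^2$, and then
$\tau<6p^2$.
\end{itemize}

\paragraph{Nonnegativity.} If $a\le0.45$ and $\tau<3p$, then $f\ge U(0)-U(\tau)\ge0$. Otherwise
$\varphi(a)U(\tau)\le U(0)/2$, so $f\ge K_2M/4-(K_1+\max\zeta)M$. This is nonnegative for large
$K_2$.

\paragraph{The gap.} We claim that $F=F^*$ where $|a-t|<p$. If $a<4p$, then $\tau=t$, $\varphi=1$
and $\theta=W=0$. If $a\ge4p$, then $t\ge\tau\ge t-p(a-4p)>3p$, so $U(\tau)=U(t)=W=0$. In this case
$\theta\zeta=0$ too, because $a>0.45$ implies $b\ge t-p>0.4$. Since $\mathbb Ea=t$, the hiding
property follows.

On $P$ we have $F^*\le p+\int_0^pu\le9$. On the other hand,
$F(\bone_O)=f(1,0)\ge W(1,0)=M/(4p)$.

\paragraph{Membership in the class.} The partial derivatives of $F$ are positive multiples of
\begin{align*}
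f_a&=pV'(t)-\theta'(a)\zeta(b)+\varphi(a)\varrho'(a)\,p\,u(\tau)+\kappa(1-\varrho'(a))U(\tau)+W_a,\\
f_b&=V'(t)-\theta(a)\zeta'(b)+\varphi(a)u(\tau)+W_b .
\end{align*}
Take points $X\le Y$ in the $(a,b)$-plane. We must show that, from $X$ to $Y$, the positive parts of
$f_a$ and $f_b$ grow by a factor $O(M)$ at most, and the negative parts shrink by a factor
$O(p^{-3})$ at most.

Everywhere, $[f_a]_-=O(M)$ and $[f_b]_-=O(M/p^3)$. Where $b\ge1/3$, we have $V'\le1-K_1M/6$ and
$U=u=W=0$. There $f_a\le-pM$ and $f_b\le-M$ for large $K_1$. This settles all pairs in which $Y$ has
$b\ge1/3$. So assume that both points have $b\le1/3$, where $\zeta(b)=b$.

\emph{The derivative $f_b$.} The function $h_b=V'(t)-\theta(a)$ is antitone, and $f_b=h_b$ where
$\tau\ge3p$. Where $\tau<3p$ we have $h_b=1-\theta(a)$, and there are two cases. If $a\le1/2$, then
$h_b\ge0$, $\varphi\ge0$ and $W_b=0$. If $a\ge1/2$, then $h_b=-M(a-1/2)$, and the other two terms
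are nonpositive and of size $O(p^{-3})|h_b|$. Thus in all cases
\[
[f_b]_+=[h_b]_++[\varphi(a)]_+\,u(\tau),\qquad [h_b]_-\le[f_b]_-\le O(p^{-3})\,[h_b]_- .
\]
Both requirements follow, since $[\varphi]_+$ is nonincreasing and $u$ grows by a factor $K_2M$ at
most.

\emph{The derivative $f_a$.} First suppose that $X$ has $a\ge5p$ or $\tau\ge3p$. Then so does $Y$.
At such points $f_a=h_a+W_a$, where $h_a=pV'(t)-\theta'(a)b+\kappa U(\tau)$ is antitone. Where
$W_a\ne0$ we have $h_a\ge M-Mp^2\ge M/2$. Hence
\[
[f_a]_-=[h_a]_-,\qquad [h_a]_+\le[f_a]_+\le(1+2/p)\,[h_a]_+ .
\]
Both requirements follow, since $1/p\le M$.

Now suppose that $X$ has $a<5p$ and $\tau<3p$. Write $\tau'\ge\tau$ for the value at $Y$. Then
\[
f_a(X)\ge p+\min\{pu(\tau)/2,\ U(\tau)\}>0,\qquad f_a(Y)\le p+pu(\tau')+3U(\tau')+W_a(Y).
\]
Only the positive parts need to be compared.
\begin{itemize}
\item If $\tau\le6p^2$, then $f_a(X)\ge1/(2p)$ and $f_a(Y)\le O(M/p)$.
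\item If $6p^2<\tau\le2p$, then $f_a(X)\ge1/2$. Also $W_a(Y)=0$, so $f_a(Y)\le O(M)$.
\item If $\tau=(3-d)p$ with $0<d<1$, then $f_a(X)\ge p+Md^2/2\ge\max\{p,d\}$, because $pM\ge1$. Also
$f_a(Y)\le p+O(Md)$.
\end{itemize}
In each case $f_a(Y)\le O(M)\,f_a(X)$. This completes the proof. \qed

\end{document}
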